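# Solving bounded convex polynomial programs in Õ((N + mk⁴) log(1/ε)) variable metric steps by the constant T–g product rule

Claude

*Autonomous unpublished manuscript*

We consider the minimisation of a convex polynomial in $N$ variables subject to $m$ concave polynomial inequalities, all of degree at most $k$. The problem is confined to the unit ball and the data are bounded by 1 there. An exponential penalty method is analysed in which each penalty factor is inversely proportional to the current value of its constraint. With a damped and rescaled BFGS update, it takes $\tilde O((N+mk^4)\log(1/\epsilon))$ steps to find a feasible $\epsilon$-optimal point, prove infeasibility, or prove that the feasibility margin is within $\epsilon$ of zero. The method is deterministic. A step costs $O(N^2)$ operations and logarithmically many gradient evaluations. With the restarted Fletcher–Powell–Davidon method instead, the number of exact line searches is polynomial in $N$, $m$, $k$ and $\log(1/\epsilon)$. Exact real arithmetic is assumed.

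---

Allran and Johnsen (1970) solved constrained problems by applying the Fletcher–Powell–Davidon (FPD) method to a sequence of functions $f+\sum_i\exp[T_{in}g_i]$. They observed that the work fell when the products $T_{in}|g_i|$ were made equal at the current point. They attributed this to a 'smoothing property', for which they had no theory. They also lacked a conclusive test for 'no-domain' problems, that is, problems without a feasible point.

We identify such a smoothing property for convex polynomial data. If the iteration starts from a suitable point and proceeds slowly enough, every subproblem satisfies an affine-invariant inequality between its second and first derivatives. The constant in that inequality involves no condition number (Theorem 1). One version of the algorithm then needs a number of steps nearly linear in $N$ and $m$ (Theorem 2). Another keeps the original auxiliary function and the FPD formula, lets the common product grow like $\sqrt n$ instead of $n$, and needs polynomially many line searches (Theorem 3). A preliminary run supplies the starting point and a no-domain test (Theorem 4).

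For fixed $k$ and $m=O(N)$, the first version uses $\tilde O(N\log(1/\epsilon))$ evaluations and $\tilde O(N^3\log(1/\epsilon))$ further operations. An evaluation gives the values and gradients of $f$ and the $g_i$ at one point, and $\tilde O$ hides powers of the logarithms of $N$, $m$, $k$ and $\log(1/\epsilon)$. We know of no earlier deterministic method with both bounds for general convex polynomial data.

The usual general tools are cutting plane methods, which also cover arbitrary convex data. The ellipsoid method (Nemirovski and Yudin, 1983), used for convex polynomials by Slot, Steurer and Wiedmer (2025), is slower by a factor $N$. The method of Vaidya (1996) inverts a matrix at every step. Those of Lee, Sidford and Wong (2015) and Jiang, Lee, Song and Wong (2020) attain both bounds but are randomised. The factor $N$ in the number of evaluations is necessary even for a quadratic on a ball, once $\epsilon$ is of order $N^{-2}$ (Nemirovski, 1992).

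Exponential penalties and multiplier methods were studied by Cominetti and San Martín (1994) and Tseng and Bertsekas (1993), without polynomial bounds on the inner iterations. Such bounds are known for barrier methods (Nesterov and Nemirovskii, 1994; Anstreicher, 1996), but they use Newton steps and a computable self-concordant barrier. The global BFGS bounds of Rodomanov (2024), Jin, Jiang and Mokhtari (2024), Jin and Mokhtari (2025) and Ding et al. (2026) involve condition numbers, assume self-concordance, or are sublinear.

Three ideas are borrowed. Our count of steps adapts the trace and determinant argument of Powell (1976). For a single convex polynomial, an inequality like (7) below is due to Ahmadi, Chaudhry and Zhang (2024). The principle that a large multiplier bounds a slack, and so permits rescaling, is familiar from Chubanov (2015).

## Description of the algorithm

Problem G is

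$$\text{minimise } f(x),\ x\in E^N,\quad\text{subject to } g_i(x)\ge 0,\ i=1,\dots,m.$$

Its feasible set is $D$ and its optimal value is $f_0$. We take $m\ge2$ and $k\ge2$ without loss. Logarithms are natural, and exp and log count as single operations.

Choose $c_0\ge 12+4\log m$ and $\delta_0>0$. Put $\delta_{n+1}=\delta_n\exp[-1/(4c_n)]$, and use one of two schedules:

$$\text{I: } c_{n+1}=c_n,\qquad\qquad \text{II: } c_{n+1}=c_n+\frac1{4c_n}.$$

Given a point $x_n$ with every $g_i(x_n)>0$, define

$$T_{in}=-\frac{c_n}{g_i(x_n)},\qquad F_n(x)=f(x)+\delta_ne^{c_n}\sum_{i=1}^m\exp[T_{in}\,g_i(x)].$$

Stage $n$ of the algorithm finds a point $x_{n+1}$ with

$$F_n(x_{n+1})\le\min F_n+\delta_n/8.\tag{1}$$

Under schedule II the factor $\delta_ne^{c_n}$ is constant and can be absorbed by rescaling $f$. Then $F_n$ is the function of Allran and Johnsen, with $c_n\sim\sqrt{n/2}$.

Write

$$\Delta_n=8c_nm\,\delta_n,\qquad M_n=400k^4c_n^2m.$$

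The following hypotheses apply in Lemmas 1–4 and Theorems 1–3. The section on no-domain problems shows how to arrange the second and third.

1. $f$ and all $-g_i$ are polynomials of degree at most $k$, convex on $E^N$.
2. $D$ has diameter at most $d$ and contains a ball of radius $\rho>0$.
3. For all $z\in D$ and all $i$, we have $g_i(x_0)>0$, $\;g_i(z)\le36c_0m\,g_i(x_0)$ and $f(z)\le f_0+\Delta_0/2$.

Put $\rho_n=\rho\Delta_n/\Delta_0$. When one stage is under discussion we drop the subscript $n$ from $F$, $c$, $\delta$, $\Delta$ and $M$.

A variable metric step from $x$, with positive definite matrix $H$ and step length $\lambda>0$, is described by

$$u=\nabla F(x),\quad \gamma=u^THu,\quad s=-\lambda Hu,\quad b=\lambda\gamma,\quad y=\nabla F(x+s)-u,\quad \sigma=y^Ts,$$

$$x^+=x+s,\qquad H^+=\Big(I-\frac{sy^T}{\sigma}\Big)H\Big(I-\frac{ys^T}{\sigma}\Big)+\frac{ss^T}{\theta\sigma}.\tag{2}$$

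For $\theta=1$ this is the BFGS formula. Scaled updates of this kind go back to Huang (1970), and the use of damping as a safeguard to Powell (1978). We give two ways of achieving (1), both starting from $x_n$.

**Method A.** Each step length satisfies the strong Wolfe conditions

$$F(x)-F(x^+)\ge b/4,\qquad |\nabla F(x^+)^Ts|\le 3b/4,\tag{3}$$

and $\theta=\min(1,16\lambda)$. Thus the update is BFGS unless $\lambda<1/16$.

A stage consists of rounds with $\omega=\Delta,\Delta/2,\Delta/4,\dots$, for as long as $\omega>\delta/8$. Number the points of a round $0,1,2,\dots$. The round ends at the first point $t$ for which

$$\sum_{j=0}^{t}\frac1{\gamma_j}\ge\frac{(130M)^2}{\omega},\tag{4}$$

where $1/0=\infty$. No step is taken from that point in this round, and $H$ is multiplied by $M^3(t+1)$. The point and the matrix are passed to the next round or stage. The very first matrix is $(d^2/\delta_0)I$.

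**Method B.** Apply the FPD method (Fletcher and Powell, 1963) with exact line searches, restarting each stage from the matrix $(d^2/\delta_n)I$. Take

$$t_n=\big\lceil 3M_n^5+2N\log(2NM_n^3)+4N\log(d/\rho_n)\big\rceil$$

steps, or fewer if the gradient vanishes.

## Convergence of the algorithm

Let $x^*$ solve Problem G. For stage $n$ put

$$r_i(x)=\frac{g_i(x)}{g_i(x_n)},\qquad \pi_i(x)=e^{c(1-r_i(x))},$$

so that $F=f+\delta\sum_i\pi_i$. This function is convex. Define the convex sets

$$\Omega_n=\{z\in D: f(z)\le f_0+\Delta_n\},\qquad S_n=\{z\in E^N:F_n(z)\le f_0+\Delta_n\}.$$

Since $c_n\ge12$, both schedules give

$$e^{-1/(4c_n)}\le\Delta_{n+1}/\Delta_n\le e^{-1/(5c_n)}.\tag{5}$$

Hence the sets $\Omega_n$ decrease. Each contains $x^*+(\Delta_n/\Delta_0)(D-x^*)$, and therefore a ball of radius $\rho_n$. We also have $e^{c/2}\ge8cm$, because $e^{c/4}\ge e^3m$ and $e^{c/4}\ge ec/4$.

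**Lemma 1:**

Suppose that each stage achieves (1). Then for every $n$:

(i) all $g_i(x_n)$ are positive and $x_n\in S_n$;

(ii) $S_n\subset\Omega_n$, and on $S_n$ we have $\sum_i\pi_i\le8cm$ and $r_i\ge1/2$;

(iii) $F_n$ attains its minimum at a point $\hat x\in S_n$, and $x_{n+1}\in S_n$.

**Proof:**

For $n=0$, (i) follows from hypothesis 3 and $F_0(x_0)=f(x_0)+m\delta_0$. Assume (i) for $n$.

On $S_n\cap D$ we have $f\ge f_0$, so $\sum_i\pi_i\le\Delta/\delta=8cm\le e^{c/2}$. This gives $r_i\ge1/2$. If $S_n$ had a point outside $D$, the segment from $x_n$ to it would contain a point of $S_n\cap D$ with some $r_i=0$. That is impossible, so (ii) holds. The set $S_n$ is compact, so $\hat x$ exists.

At $z=x_n+(x^*-x_n)/c$, concavity gives $r_i(z)\ge1-1/c$ and hence $\pi_i(z)\le e$. By (1) and the convexity of $f$,

$$F_n(x_{n+1})+m\delta\le f_0+\Big(1-\frac1c\Big)\Delta+\Big(e+\frac18+1\Big)m\delta\le f_0+\Big(1-\frac1{2c}\Big)\Delta .$$

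Thus $x_{n+1}\in S_n$, and it is strictly feasible by (ii). The left side is at least $f(x_{n+1})+m\delta_{n+1}=F_{n+1}(x_{n+1})$. The right side is at most $f_0+\Delta_{n+1}$ by (5). This proves (i) for $n+1$. ∎

For $0<\epsilon<\Delta_0$, let $\bar n$ be the first index with $\Delta_{\bar n}\le\epsilon$, and put

$$\ell=\log\frac{2d\Delta_0}{\rho\epsilon},\qquad \bar c=c_{\bar n},\qquad\bar M=M_{\bar n}.$$

By Lemma 1, $x_{\bar n}$ is strictly feasible and $f(x_{\bar n})\le f_0+\epsilon$. From (5), $\Delta_{\bar n}\ge\epsilon/2$ and $\sum_{n<\bar n}1/(5c_n)\le\ell$. It follows that

$$\bar n\le5\bar c\,\ell,\qquad \bar c\le c_0+2\ell,\qquad \log(d/\rho_n)\le\ell\quad(n\le\bar n).\tag{6}$$

## Lagrange multipliers and the smoothing property

The next lemma shows that the iterates never come much closer to a constraint than every other point of $\Omega_n$ does. Its proof uses the multipliers at $\hat x$.

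**Lemma 2:**

Suppose that each stage achieves (1). For every $z\in\Omega_n$ and every $i$,

$$g_i(z)\le36c_nm\,g_i(x_n)\qquad\text{and}\qquad g_i(z)\le36c_nm\,g_i(x_{n+1}).$$

**Proof:**

The first inequality holds for $n=0$ by hypothesis 3. The second for $n$ implies the first for $n+1$, since $\Omega_{n+1}\subset\Omega_n$ and $c_{n+1}\ge c_n$. It remains to deduce the second from the first. This is immediate unless $r_i(x_{n+1})<1$, so fix such an $i$.

Put $\hat\pi_j=\pi_j(\hat x)$. The convex function $f-c\delta\sum_j\hat\pi_jr_j$ has zero gradient at $\hat x$. Therefore, for every $x$,

$$f(x)-f(\hat x)\ \ge\ c\delta\sum_j\hat\pi_j\,[r_j(x)-r_j(\hat x)]\ =\ -\delta\sum_j\hat\pi_j\log\frac{\pi_j(x)}{\hat\pi_j}.$$

First take $x=x_{n+1}$, and write $\pi_j$ for $\pi_j(x_{n+1})$. With (1) we obtain

$$\frac18\ge\sum_j\Big[\pi_j-\hat\pi_j-\hat\pi_j\log\frac{\pi_j}{\hat\pi_j}\Big].$$

Each bracket is non-negative. When $\pi_j>\hat\pi_j$, it increases with $\pi_j$ and decreases with $\hat\pi_j$. Now $\pi_i>1$. If $\hat\pi_i<1/2$, the $i$th bracket would exceed $(1-\log2)/2>1/8$. Hence $\hat\pi_i\ge1/2$.

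Next take $x=z$. We have $f(z)-f(\hat x)\le\Delta$. Also $\hat\pi_jr_j(\hat x)\le\max(\hat\pi_j,1)$, because $re^{c(1-r)}\le1$ for $r\ge1$. By Lemma 1,

$$\sum_j\hat\pi_jr_j(z)\le 8m+(8cm+m)\le9cm.$$

All terms on the left are non-negative, so $r_i(z)\le18cm$. Since $r_i(x_{n+1})\ge1/2$, the result follows. ∎

We use A. A. Markov's inequality in the following form (Borwein and Erdélyi, 1995). If $p$ is a polynomial of degree at most $k$ on an interval of length $h$, then on that interval

$$|p'|\le k^2(\max p-\min p)/h.$$

**Theorem 1:**

Suppose that the stages before stage $n$ achieve (1). Then for all $w,z\in\Omega_n$,

$$(z-w)^T\nabla^2F_n(w)(z-w)\le M_n\,[\nabla F_n(z)-\nabla F_n(w)]^T(z-w).\tag{7}$$

If also $w\in S_n$, then

$$(z-w)^T\nabla^2F_n(w)(z-w)\le M_n^2\Delta_n.\tag{8}$$

**Proof:**

Restrict all functions to $w+\tau(z-w)$, $0\le\tau\le1$. For a restriction $\phi$, the inequality required in (7) is $\phi''(0)\le M\int_0^1\phi''$. It suffices to prove this for each summand of $F$.

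For $f$, Markov's inequality applied to the monotone polynomial $\phi'$ gives it with constant $k^2$.

Each penalty term is a positive multiple of $e^{-p}$, where $p=cr_i$ is concave. By Lemma 2, $0\le p\le\Lambda$ with $\Lambda=36c^2m$. Hence $|p'|\le k^2\Lambda$ and $|p''|\le2k^4\Lambda$. We have $(e^{-p})''=qe^{-p}$, where $q=p'^2-p''$ is a non-negative polynomial of degree at most $2k-2$.

Put $h=1/(k^2\Lambda)$. Markov's inequality for an antiderivative of $q$ gives $q(0)\le(4k^2/h)\int_0^hq$. On $[0,h]$ we have $p\le p(0)+1$. Therefore

$$q(0)e^{-p(0)}\le4ek^4\Lambda\int_0^hqe^{-p}\le M\int_0^1qe^{-p},$$

which proves (7).

For (8), $f$ varies by at most $\Delta$ on the segment, so its second derivative is at most $2k^4\Delta$. Also $q(0)\le k^4(\Lambda^2+2\Lambda)$ and $\delta\sum_i\pi_i(w)\le\Delta$. The total is at most $k^4(\Lambda^2+2\Lambda+2)\Delta\le M^2\Delta$. ∎

## The number of variable metric steps

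Let $B=H^{-1}$. Formula (2) is the BFGS update with $y$ replaced by $\theta y$. When $\sigma>0$ it preserves positive definiteness, and the standard identities are

$$B^+=B-\frac{uu^T}{\gamma}+\theta\,\frac{yy^T}{\sigma},\qquad \frac{\det B^+}{\det B}=\frac{\theta\sigma}{\lambda b}.\tag{9}$$

In place of the trace of $B$ we follow the quantities

$$V(z)=(x-z)^TB(x-z),\qquad a(z)=u^T(x-z).$$

By convexity, $a(\hat x)\ge F(x)-\min F$.

**Lemma 3:**

In the situation of Theorem 1, consider a step from $x\in S_n$. Let it be either a step of Method A, or a step with exact line search and $\theta=1$. Then for all $z\in\Omega_n$,

$$V^+(z)\le V(z)-a(z)^2/\gamma+4M^2\Delta.\tag{10}$$

For an exact step,

$$b\le(M+1)[F(x)-F(x^+)].\tag{11}$$

For a step of Method A,

$$V^+(\hat x)\le V(\hat x)-a(\hat x)^2/(2\gamma)+524M^2b.\tag{12}$$

**Proof:**

The points $w_\tau=x+\tau s$, $0\le\tau\le1$, lie in $S_n$. Put $G_\tau=\nabla^2F(w_\tau)$.

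For an exact step, $v(\tau)=-\nabla F(w_\tau)^Ts$ falls from $b$ to $0$. Inequality (7), with $w=w_\tau$ and $z=x^+$, gives $-(1-\tau)v'\le Mv$. Hence $v\ge b(1-\tau)^M$, and integration gives (11).

An exact step has $\sigma=b$, while (3) gives $b/4\le\sigma\le7b/4$. The decrease in $F$ is at most $\Delta$, so in both cases $0<\sigma\le M^2\Delta$.

The matrix $B-uu^T/\gamma$ annihilates $s$. Consequently

$$V^+(z)=V(z)-\frac{a(z)^2}{\gamma}+\theta\,\frac{[y^T(x^+-z)]^2}{\sigma}.$$

Let $Q=\max_\tau(w_\tau-z)^TG_\tau(w_\tau-z)$. Since $\sigma=\int_0^1s^TG_\tau s\,d\tau$, the Cauchy–Schwarz inequality gives

$$\int_0^1|s^TG_\tau(w_\tau-z)|\,d\tau\le\sqrt{\sigma Q}.$$

Using $y=\int_0^1G_\tau s\,d\tau$ and $x^+-z=(w_\tau-z)+(1-\tau)s$, we find $|y^T(x^+-z)|\le\sqrt{\sigma Q}+\sigma$. So the last term of $V^+(z)$ is at most $2\theta(Q+\sigma)$. By (8), $Q\le M^2\Delta$, and (10) follows.

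Now take a step of Method A, with $z=\hat x$ and $a=a(\hat x)$. Integration along the step gives

$$\nabla F(w_\tau)^T(w_\tau-\hat x)\le a+\sqrt{\sigma Q}+F(w_\tau)-F(x)\le a+\sqrt{\sigma Q}.$$

Since $\nabla F(\hat x)=0$, (7) yields $Q\le M(a+\sqrt{\sigma Q})$, and so $Q\le2Ma+M^2\sigma$. Hence

$$2\theta(Q+\sigma)\le4\theta M(a+Mb).$$

If $a<130Mb$, this is at most $524M^2b$. Otherwise we use $\theta\le16b/\gamma$ to bound it by $65Mba/\gamma\le a^2/(2\gamma)$. Either case gives (12). ∎

Suppose that a run of $t$ such steps starts with

$$V(z)\le\delta_n\quad\text{for all }z\in\Omega_n.\tag{13}$$

Summing (10) gives, for all $z\in\Omega_n$,

$$V_t(z)+\sum_{j<t}\frac{a_j(z)^2}{\gamma_j}\le4M^2\Delta(t+1)\le\tfrac12M^3(t+1)\delta.\tag{14}$$

If a positive semidefinite form $(x-z)^TP(x-z)$ is at most $v$ for all $z$ in a ball of radius $\rho_n$, then $\|P\|\le v/\rho_n^2$. This follows from the triangle inequality at opposite points of the ball. Thus

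$$\|B_t\|\le M^3(t+1)\delta/\rho_n^2.\tag{15}$$

We shall also use the elementary inequality

$$N\log(t+1)\le t/2+N\log(2N).\tag{16}$$

**Lemma 4:**

In the situation of Theorem 1, let a round of Method A start at $x\in S_n$, with (13) and with $F(x)-\min F\le\omega$. Then it ends after a finite number $t$ of steps, at a point where $F-\min F\le\omega/2$. After the rescaling, $V\le\delta_n/2$ on $\Omega_n$. If $B'$ is the starting matrix and $B''$ the rescaled final matrix, then

$$\frac t2\le1040M+N\log(2NM^3)+\log\frac{\det B''}{\det B'}.\tag{17}$$

**Proof:**

Consider the first $t$ steps, whether or not they complete the round. By (3), $\sum_{j<t}b_j\le4\omega$. Test (4) failed before each step, so $\sum_{j<t}1/\gamma_j\le(130M)^2/\omega$. Since $\lambda_j=b_j/\gamma_j$, the Cauchy–Schwarz inequality gives

$$\sum_{j<t}\sqrt{\lambda_j}\le260M.$$

By (9), a step multiplies $\det B$ by at least $\theta/(4\lambda)=4/\max(1,16\lambda)$. The logarithm of this factor is at least $1-4\sqrt\lambda$. Therefore

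$$\log(\det B_t/\det B')\ge t-1040M.\tag{18}$$

By (15), $\det B_t$ grows at most polynomially in $t$, so the round ends. Dividing $B_t$ by $M^3(t+1)$ and using (16) gives (17). The bound on $V$ follows from (14).

Let $\eta$ be the final value of $F-\min F$. If $\gamma_t=0$ then $\eta=0$. Otherwise sum (12), and use $a_t(\hat x)^2\le\gamma_tV_t(\hat x)$ and $\delta\le8\omega$. This gives

$$\eta^2\sum_{j=0}^t\frac1{\gamma_j}\le\sum_{j=0}^t\frac{a_j(\hat x)^2}{\gamma_j}\le2(\delta+2096M^2\omega)\le4200M^2\omega.$$

By (4), $\eta^2\le(4200/16900)\,\omega^2<\omega^2/4$. ∎

**Theorem 2:**

Under hypotheses 1–3 and either schedule, Method A achieves (1) at every stage. For $0<\epsilon<\Delta_0$ it reaches a strictly feasible point with $f\le f_0+\epsilon$ in $O(\Theta)$ steps, where

$$\Theta=\bar c^{\,2}\,\ell\,\big[\bar M+N\log(N\bar M)\big].$$

Each step can be carried out with $O(N^2)$ operations and a line search of $O(\log\Theta)$ evaluations.

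**Proof:**

Condition (13) holds initially. By Lemma 1, each stage starts with $F-\min F\le\Delta$. Lemma 4 shows that every round halves the error bound and restores (13). This remains true at a change of stage, since $\delta_n/2\le\delta_{n+1}$ and $\Omega_{n+1}\subset\Omega_n$. By induction, every stage achieves (1).

A stage has $\lceil\log_2(64cm)\rceil\le2c$ rounds. By (6) there are at most $10\bar c^{\,2}\ell$ rounds in all. On summing (17), the determinant terms telescope. The first matrix $B$ is $(\delta_0/d^2)I$, and the last has norm at most $\delta_0/\rho_{\bar n}^2$. These terms therefore contribute at most $2N\ell$, which proves the bound on the number of steps.

For the line search put $\phi(\lambda)=F(x-\lambda Hu)$. Let $[\lambda_-,\lambda_+]$ be the interval on which $-3\gamma/4\le\phi'\le-\gamma/4$. It exists because $S_n$ is bounded, and by convexity all its points satisfy (3). For $0<\lambda\le\lambda_+$, inequality (7) with $z=x$ gives

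$$\lambda\phi''(\lambda)\le M(\phi'(\lambda)+\gamma)\le M\gamma.$$

Hence $\log(\lambda_+/\lambda_-)\ge1/(2M)$.

It remains to locate this interval. By (3) and the failure of (4), $\lambda_+\le4\omega/\gamma\le(260M)^2$. Let $v$ be the right side of (15). By (8) and the argument used for (15), $\|\nabla^2F\|\le v$ on $S_n$. It follows that

$$\frac1{4\lambda_-}\le v\|H\|\le\frac{v^N}{\det B}.$$

By (17) and (18), $\det B$ is always at least $e^{-O(\Theta)}(\delta_0/d^2)^N$. By (6) and (16), $v^N\le e^{O(\Theta)}(\delta_0/d^2)^N$. Thus $|\log\lambda_\pm|=O(\Theta)$.

Since $\phi'$ is monotone, doubling and then bisection in the variable $\log\lambda$ find a point of the interval in $O(\log\Theta)$ trials. (A search of this kind is used by Jin, Jiang and Mokhtari, 2024.) ∎

For Method B we use the theorem of Dixon (1972). Started from the same point and positive definite matrix, with exact line searches whose minimisers are unique, the FPD and BFGS methods generate the same points. Uniqueness holds here because $F$ is convex and analytic, and has bounded level sets.

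**Theorem 3:**

Under hypotheses 1–3 and either schedule, Method B achieves (1) at every stage. For $0<\epsilon<\Delta_0$ it reaches a strictly feasible point with $f\le f_0+\epsilon$ after

$$O\big(\bar c\,\ell\,[\bar M^5+N\log(N\bar M)+N\ell]\big)$$

exact line searches.

**Proof:**

Assume that the earlier stages achieve (1). By Dixon's theorem we may analyse stage $n$ with the BFGS matrices. Condition (13) holds at its start. Suppose that (1) fails after $t=t_n$ steps. Then $a_j(\hat x)>\delta/8$ for all $j$, and (14) and (11) give

$$\frac1t\sum_{j<t}\frac1{\gamma_j}\le\frac{512M^2\Delta}{\delta^2},\qquad \frac1t\sum_{j<t}b_j\le\frac{2M\Delta}{t}.$$

By the inequality of the arithmetic and geometric means, the geometric mean of the $\lambda_j=b_j/\gamma_j$ is at most

$$M^3(256cm)^2/t\le M^5/t\le1/3.$$

Each step multiplies $\det B$ by $1/\lambda_j$, so $\log\det B$ rises by at least $t$. By (15) and (16) it rises by at most

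$$t/2+N\log(2NM^3)+2N\log(d/\rho_n).$$

This is less than $t$ by the choice of $t_n$, a contradiction. The total follows from (6). ∎

## The case of no-domain

We now drop hypotheses 2 and 3, and assume instead:

4. $g_1(x)=1-|x|^2$, and $|f|\le1$ and $|g_i|\le1$ on the unit ball.

A problem with a ball among its constraints is brought to this form by translation and scaling. The scale factors then enter our bounds only through $\log(1/\epsilon)$. Define the feasibility margin

$$\mu=\max_{|x|\le1}\ \min_i g_i(x).$$

The problem has no domain exactly when $\mu<0$.

First apply the algorithm to the following problem in $(x,\tau)$:

$$\text{minimise }\tau\quad\text{subject to}\quad g_i(x)+\tau\ge0\ \ (i=1,\dots,m),\quad 1-|x|^2\ge0,\quad 3-\tau\ge0.$$

It has $m'=m+2$ constraints and optimal value $-\mu$. At the starting point $(0,2)$ every constraint has value at least 1, and on the feasible set every constraint has value at most 4. So hypotheses 1–3 hold with $d=5$, $\rho=1$, $\Delta_0=8$ and $c_0=12+4\log m'$. By Lemma 1,

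$$-\mu\le\tau_n\le-\mu+\Delta_n.\tag{19}$$

Since $\Delta_n\to0$, Problem G has no domain *if and only if* $\tau_n>\Delta_n$ at some stage.

Given $0<\epsilon\le1/2$, stop this run as soon as $|\tau_n|>\Delta_n$ or $\Delta_n\le\epsilon/2$. If it stops with $\tau_n<-\Delta_n$, make a second run, on Problem G, as follows.

- Append two constraints $1\ge0$, so that there are again $m'$.
- Start from $x_\nu$, where $\nu$ is the first index with $\tau_\nu<0$.
- Take $c_\nu$ as the initial product, with $d=2$, $\rho=\epsilon/8$ and $\Delta_0=4$.
- Stop when $\Delta_n\le\epsilon$.

**Theorem 4:**

Under hypotheses 1 and 4, this procedure ends with one of the following:

(a) the correct conclusion that $D$ is empty;

(b) a strictly feasible point with $f\le f_0+\epsilon$;

(c) the correct conclusion that $|\mu|\le\epsilon$, and a point with all $g_i\ge-\epsilon$.

With schedule I and Method A, the total number of steps is

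$$O\Big(\big[N\log(Nmk)+k^4m\log^2m\big]\,\log^2m\,\log\frac1\epsilon\Big).$$

With either schedule and either method, it is polynomial in $N$, $m$, $k$ and $\log(1/\epsilon)$.

**Proof:**

If the first run stops with $\tau_n>\Delta_n$, then (19) gives (a). If it stops with $|\tau_n|\le\Delta_n\le\epsilon/2$, then (19) and $g_i(x_n)>-\tau_n$ give (c).

In the remaining case $\mu\ge-\tau_n>\Delta_n>\epsilon/4$. Let $x^\circ$ attain the margin. For $|v|\le1$, concavity gives

$$g_i\big((1-\mu/2)x^\circ+(\mu/2)v\big)\ge(1-\mu/2)\mu-\mu/2\ge0,$$

since $\mu\le1$. So $D$ contains a ball of radius $\epsilon/8$, and hypothesis 2 holds for the second run.

Because $\tau_{\nu-1}\ge0$, the set $\Omega_{\nu-1}$ of the first run contains $(z,0)$ for every $z\in D$. The second inequality of Lemma 2 gives

$$g_i(z)\le36c_{\nu-1}m'\,[g_i(x_\nu)+\tau_\nu]\le36c_\nu m'\,g_i(x_\nu).$$

Also $g_i(x_\nu)>-\tau_\nu>0$, and $f$ varies by at most 2 on $D$. Hence hypothesis 3 holds, and the second run gives (b).

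In both runs $\ell=O(\log(1/\epsilon))$. Under schedule I, $\bar c=O(\log m)$. Under schedule II, $\bar c=O(\log m+\log(1/\epsilon))$ by (6). The counts follow from Theorems 2 and 3. ∎

## Other T-sequences

The smoothing property fails when all the factors grow together. Minimise $x_1$ over the unit square, with all four factors equal to $-T$. The auxiliary function is

$$x_1+h(x_1)+h(x_2),\qquad h(t)=e^{-Tt}+e^{-T(1-t)}.$$

Fix $x_1$ at its best value, and let $w$ and $z$ have $x_2=1/4$ and $x_2=3/4$. Both function values are within $2e^{-T/4}$ of the minimum. Since $h''=T^2h$ and $|h'|\le Th$, inequality (7) requires a constant of at least $T/4$. For $T=K^nT_0$ with $K>1$ this grows exponentially in $n$, whereas under schedule I the constant in Theorem 1 is fixed. This is a statement about the subproblems, and not a lower bound on the number of FPD steps.

Our step counts also do not cover the faster schedule $c_n=\kappa n$ of Allran and Johnsen, with unit weights. Its outer convergence does follow as in Lemma 1, for any convex $f$ and concave $g_i$ with $D$ compact, when the subproblems are solved exactly. Let $\xi\in(0,1)$ solve $\xi=e^{-\kappa\xi}$, and put $e_n=f(x_n)-f_0$. Suppose that at some stage $x_n$ is strictly feasible, $e_n<1$ and $m\xi^n\le1-\xi$. Then

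$$F_n(\xi x_n+(1-\xi)x^*)\le f_0+\xi e_n+m\xi^n<f_0+1.$$

On the other hand, $F_n\ge f_0+1$ at any point of $D$ where a constraint vanishes. So $x_{n+1}$ is strictly feasible and $e_{n+1}\le\xi e_n+m\xi^n$. By induction, $e_n=O(n\xi^n)$. We do not know whether that schedule admits a polynomial bound on the inner steps.
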